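\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hL}{\hat{L}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Log-Determinant of the Hessian Controls Generalization\\ without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explanations of generalization by flatness lead to the Occam factor, that is, to the log-determinant of the Hessian. Its usual derivations require a nearly quadratic loss, or a single matrix dominating all the Hessians, or they pay for the number of parameters. We prove that none of this is needed. There is a scale mixture of Gaussians $\pi$ such that, in every dimension, every $C^2$ function $U$ that is bounded below satisfies
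\[
-\log\int e^{-U}d\pi\;\le\; \inf_w\Big\{U(w)+\tfrac12\|w\|^2\Big\}+2\sup_x\log\det\big(I+(\nabla^2U(x))_+\big).
\]
This yields a generalization bound for the unperturbed model, valid for all weights at once, in terms of the Hessian spectrum and the scale of the parameters. The bound can be localized to a box around the solution. Its rate is minimax optimal, up to an absolute constant, for every log-determinant profile. We also show that when the eigenvectors vary with the weights, the bulk of small eigenvalues causes overfitting, so counting the large eigenvalues is not enough.
\end{abstract}

\noindent\textbf{Keywords:} generalization, PAC-Bayes, Hessian, Occam factor, Laplace approximation.

\section{Introduction}

A modern network often has far more parameters than training samples, so the number of parameters cannot explain its test performance. A long-standing proposal is to count only the directions in which the loss is curved. \citet{MacKay} expresses this through the Occam factor, whose negative logarithm is $\frac12\log\det(I+tH)$ for a Hessian $H$ and a scale $t$. \citet{HS} measure the volume of a flat box around the solution, and \citet{Keskar} observe that large Hessian eigenvalues accompany poor generalization.

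\citet{Wang} turn this proposal into a PAC-Bayes theorem. They assume that the training loss is convex and has a $\rho$-Lipschitz Hessian on a box around the solution, and they bound the loss of a randomly perturbed model. The curvature and the parameter scales enter through logarithms, as in the Occam factor. But with $m$ parameters their complexity term is at least $m/2$, and each curvature is inflated by a term proportional to $\rho\sqrt m$. The bound is therefore uninformative for over-parameterized models.

The obstacle is that the sharp directions of a nonlinear model change from point to point. A perturbation adapted to the Hessian at one point is wrong at the next, and Taylor expansions control this effect only at a cost that grows with $m$. We are led to the following question:

\medskip
\emph{Does the spectrum of the Hessian control generalization when its eigenvectors may turn arbitrarily?}
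\medskip

We answer yes, and determine the rate. Write $L$ and $\hL$ for the expected and the empirical loss, and $n$ for the number of samples. A special case of Theorem~\ref{thm:gen} says that for fixed $t>0$, with probability $1-\delta$, every $w\in\R^m$ satisfies
\begin{equation}\label{eq:intro}
L(w)\le 2\hL(w)+\frac{\|w\|^2}{t}+\frac{4\sup_v\log\det\big(I+t(\nabla^2\hL(v)-\frac12\nabla^2L(v))_+\big)+2\log\frac1\delta}{n}.
\end{equation}
Here $H_+$ is the positive part of $H$. This is the familiar tradeoff of kernel ridge regression, but the loss is any $C^2$ function with values in $[0,1]$. There is no convexity, no third derivative and no $m$. The point $w$ is not perturbed, and it need not be stationary or come from any particular algorithm.

The bound follows from a dimension-free Laplace inequality (Theorem~\ref{thm:laplace}), which is our main result. We then restrict the supremum to the box of \citet{Wang}, at a logarithmic cost in $m$ (Theorem~\ref{thm:local}), and prove matching lower bounds for all learning algorithms (Theorem~\ref{thm:minimax}). Some control away from the solution is unavoidable in a bound for all $w$: a minimizer can be perfectly flat on a Euclidean ball and still overfit \citep{Schliserman}.

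\section{Straight Valley v.s.\ Curved Valley - A Toy Example}\label{sec:toy}

PAC-Bayes bounds charge a distribution $Q$ on the weights the cost $\E_QU+\KL(Q\|P)$, where $U$ is the training loss multiplied by an inverse temperature $\eta$, and $P$ is a prior. Take $P=N(0,sI)$. For the straight valley $U(x)=\frac\eta2x_1^2$, the best $Q$ is Gaussian and costs $\frac12\log(1+s\eta)$ in every dimension.

Now take a two-layer linear network of width $h\ge2$, with input $1$ and label $0$:
\[
x=(a,b)\in\R^{2h},\qquad f(x)=\langle a,b\rangle/\sqrt h,\qquad U(x)=\tfrac\eta2f(x)^2 .
\]
At every global minimum the Hessian again has rank at most one. However, the valley is curved, and a Gaussian cannot follow it. For $s\ge2$, every Gaussian $Q$, with any mean and any covariance, costs at least
\begin{equation}\label{eq:toy1}
\min(h/22,\ \eta/4).
\end{equation}
Suppose that we instead add isotropic noise and then let the loss pull the weights back into the valley. Averaged over a random choice of $s\ge2$, this perturbation costs at most
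\begin{equation}\label{eq:toy2}
2\log(1+40\eta)
\end{equation}
for every width. Both claims are verified in Appendix~\ref{app:nets}.

The rest of the paper shows that the second perturbation works for every smooth loss. Section~\ref{sec:prelim} recalls the learning theory we use. Section~\ref{sec:main} contains the main inequality. Sections~\ref{sec:local} and~\ref{sec:reparam} treat bounded neighborhoods and re-parameterization. Section~\ref{sec:opt} proves optimality, and Section~\ref{sec:algo} returns to neural networks.

\section{Background on Model Generalization}\label{sec:prelim}

Let $z_1,\dots,z_n$ be i.i.d.\ samples, and let $l(w,z)\in[0,1]$ be a measurable loss that is $C^2$ in $w\in\R^m$. Set
\[
L(w)=\E_z\,l(w,z),\qquad \hL(w)=\frac1n\sum_{i=1}^nl(w,z_i).
\]
Whenever $\nabla^2L$ appears, we assume that $L$ is $C^2$. The origin of $\R^m$ may be any point chosen independently of the data, such as the initialization.

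For a symmetric matrix $H=H_+-H_-$ we write $|H|=H_++H_-$ and
\[
\Lambda(H)=\log\det(I+H_+).
\]
By Weyl's inequalities, $\Lambda$ is monotone in the semidefinite order. It is also subadditive, since $H+H'\preceq H_++H'_+$ and $\det(I+A+B)\le\det(I+A)\det(I+B)$ for $A,B\succeq0$. If $I+H\succ0$, then $\log\det(I+H)\le\min(\Lambda(H),\tr H)$.

\subsection{Rademacher Complexity}

Let $\varepsilon_i$ be independent random signs. For a fixed radius $R$, with probability at least $1-\delta$ \citep[Theorem~3.3]{Mohri},
\begin{equation}\label{eq:rad}
\sup_{\|w\|\le R}\big(L(w)-\hL(w)\big)\le2\,\E_\varepsilon\sup_{\|w\|\le R}\frac1n\sum_i\varepsilon_i\,l(w,z_i)+3\sqrt{\frac{\log(2/\delta)}{2n}}.
\end{equation}

\subsection{PAC-Bayes}

We use the following standard bound \citep{Catoni}. For $0<\eta\le n$ put $\beta=1-\eta/(2n)$.

\begin{lemma}\label{lem:pb}
Let $P$ be a fixed distribution. With probability at least $1-\delta$,
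\begin{equation}\label{eq:event}
\int e^{\eta(\beta L-\hL)}dP\le1/\delta .
\end{equation}
On this event, every distribution $Q$ satisfies $\beta\,\E_QL\le\E_Q\hL+\big(\KL(Q\|P)+\log\frac1\delta\big)/\eta$.
\end{lemma}

Indeed, $\E e^{-al}\le1-(1-e^{-a})L\le e^{-(a-a^2/2)L}$ for $a=\eta/n$, so Markov's inequality gives \eqref{eq:event}. The second claim follows from the Gibbs variational principle
\begin{equation}\label{eq:gibbs}
-\log\int_Ee^{-U}dP=\min_{Q:\,Q(E)=1}\big\{\E_QU+\KL(Q\|P)\big\}.
\end{equation}
The minimum is attained by the Gibbs distribution $dQ\propto\mathbf 1_Ee^{-U}dP$. Since $L\le\beta L+\eta/(2n)$, each bound on $\beta L$ below also gives a bound with the additive term $\eta/(2n)$ used by \citet{Wang}. The choice $\eta=n$ gives fast rates.

\section{Second-Order Assumptions}\label{sec:main}

Log-determinant bounds are classical for generalized linear and kernel models, where one matrix dominates the Hessian at every point \citep{KakadeNg,Seeger}. For nonlinear models they have been derived under a quadratic approximation \citep{BanerjeeMontufar}, or from an expansion around an interpolating solution \citep{Hodgkinson}. Rigorous Laplace approximations in high dimension control derivatives beyond the second \citep{Spokoiny,Katsevich}.

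Other works pass from a Gaussian perturbation to the unperturbed model by using smoothness \citep{BanerjeeChenZhou,Paquin}. \citet{ZhangLiJu} obtain a bound in terms of the trace of the Hessian, with a remainder that depends on $m$ and on the Lipschitz constant of the Hessian. The trace charges a large eigenvalue linearly, while the log-determinant charges it logarithmically. \citet{Kharel} and \citet{LiXu} use the learned geometry of particular model classes. \citet{Clerico} follow the density of a random initialization along gradient descent. Their bound contains the Laplacian integrated along the trajectory, together with a ratio of prior densities.

To our knowledge, no earlier bound gives the log-determinant for all weights of a general nonconvex model from the Hessian spectra alone.

\subsection{A Perturbation that Follows the Valley}

Let $\xi$ be equal to $2$ plus an exponential random variable with mean $2$. Our prior is the scale mixture
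\[
\pi=\E_\xi\,N(0,\xi I).
\]
We also use the weight $\omega(s)=\frac12\min(1,e^{-(s-2)/2})$ on $(0,\infty)$, whose total mass is $2$.

\begin{lemma}[Perturb and Repair]\label{lem:repair}
Let $U\in C^2(\R^m)$ be bounded below, let $w\in\R^m$ and $c\in(U(w),\infty]$, and put $V=\min(U,c)$. For $s>0$ draw $Y_s\sim N(w,sI)$, and let
\[
X_s=\argmin_x\Big\{V(x)+\tfrac12\|x-Y_s\|^2\Big\}.
\]
Almost surely the minimizer is unique, and if $U(X_s)<c$ then
\begin{equation}\label{eq:contact}
U(X_s)+\tfrac12\|\nabla U(X_s)\|^2<c,\qquad I+\nabla^2U(X_s)\succ0 .
\end{equation}
Define
\begin{align*}
\mathcal C(s)&=\E V(X_s)+\KL\big(X_s\,\|\,N(0,sI)\big),\\
d(s)&=\E\big[\mathbf 1_{\{U(X_s)<c\}}\log\det(I+\nabla^2U(X_s))\big].
\end{align*}
Then
\begin{equation}\label{eq:repair}
\E\,\mathcal C(\xi)\le U(w)+\tfrac12\|w\|^2+\int_0^\infty\omega(s)\,d(s)\,ds .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:repair}. Two of its ingredients are known. The density of a randomly tilted minimizer is given by a Hessian determinant. This underlies the Alexandrov--Bakelman--Pucci estimate \citep{Cabre}, objective perturbation \citep{Chaudhuri} and randomize-then-optimize sampling \citep{Bardsley}. The way second derivatives pass to the envelope $M(y)=\min_x\{V(x)+\frac12\|x-y\|^2\}$ is standard for viscosity solutions \citep{CIL}.

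The difficulty is the change in the prior density. The noise has length about $\sqrt m$, so a repair step of unit length can change the log-density by about $\sqrt m$. We observe that the mean of this cross term is exactly $-2\frac{d}{ds}\E M(Y_s)$. It may be large for a particular $s$, but it telescopes when the variance is random. The same determinant then bounds the growth of $\E M(Y_s)$.

\subsection{A Dimension-Free Laplace Inequality}

\begin{theorem}\label{thm:laplace}
Let $U\in C^2(\R^m)$ be bounded below, let $w\in\R^m$, and let $D\ge0$.
\begin{enumerate}
\item[(i)] If $\log\det(I+\nabla^2U(x))\le D$ whenever $I+\nabla^2U(x)\succ0$, then
\[
-\log\int e^{-U}d\pi\le U(w)+\tfrac12\|w\|^2+2D .
\]
\item[(ii)] Let $U(w)+\frac12\|w\|^2+2D+\log2\le c<\infty$. Assume the hypothesis of (i) only at points with $U(x)+\frac12\|\nabla U(x)\|^2<c$. Then
\[
-\log\int_{\{U<c\}}e^{-U}d\pi\le c .
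\]
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:repair}, with $c=\infty$ in case (i). By \eqref{eq:contact}, $d(s)\le D$. Jensen's inequality and \eqref{eq:gibbs} give
\[
-\log\int e^{-V}d\pi\le\E_\xi\Big[-\log\int e^{-V}dN(0,\xi I)\Big]\le\E\,\mathcal C(\xi)\le U(w)+\tfrac12\|w\|^2+2D .
\]
This proves (i). In case (ii) it gives $\int e^{-V}d\pi\ge2e^{-c}$, and the set $\{U\ge c\}$ contributes at most $e^{-c}$.
\end{proof}

The factor $2$ cannot be lowered for this prior. For $U(x)=\lambda x_1^2/2$ and $w=0$, both sides of (i) equal $2\lambda+O(\lambda^2)$ as $\lambda\to0$.

\subsection{Connecting Generalization and the Log-Determinant}

\begin{theorem}\label{thm:gen}
Fix $t>0$ and $0<\eta\le n$. With probability at least $1-\delta$, the following hold for all $w\in\R^m$.
\begin{enumerate}
\item[(i)] The unperturbed model satisfies
\[
\beta L(w)\le\hL(w)+\frac{\|w\|^2}{2t}+\frac{2\sup_v\Lambda\big(t\nabla^2(\hL-\beta L)(v)\big)+\log\frac1\delta}{\eta}.
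\]
\item[(ii)] Let $D\ge0$ and $\alpha=\frac{\|w\|^2}{2t}+\frac{2D+\log2}{\eta}$. Suppose that $\log\det(I+t\nabla^2\hL(v))\le D$ at every $v$ with
\[
\hL(v)+\tfrac t2\|\nabla\hL(v)\|^2<\hL(w)+\alpha\quad\text{and}\quad\nabla^2\hL(v)\succ-I/t .
\]
Let $P$ be the prior $\pi$ scaled by $\sqrt{t/\eta}$, and let $dQ\propto\mathbf 1_{\{\hL<\hL(w)+\alpha\}}e^{-\eta\hL}dP$. Then
\[
\beta\,\E_QL\le\hL(w)+\alpha+\frac{\log(1/\delta)}{\eta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\sigma=\sqrt{t/\eta}$ and work on the event \eqref{eq:event} for $P$. For (i), take $U(x)=\eta(\hL-\beta L)(\sigma x)$. Then $\log\delta\le-\log\int e^{-U}d\pi$, and we apply Theorem~\ref{thm:laplace}(i) at $w/\sigma$. For (ii), take $U(x)=\eta\hL(\sigma x)$ and $c=\eta(\hL(w)+\alpha)$. Theorem~\ref{thm:laplace}(ii) and \eqref{eq:gibbs} give $\eta\E_Q\hL+\KL(Q\|P)\le c$, and Lemma~\ref{lem:pb} applies.
\end{proof}

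Taking $\eta=n$ in (i) gives \eqref{eq:intro}. By subadditivity, only the negative curvature of $L$ has to be controlled, and if $L$ is convex it can be dropped altogether. Part (ii) uses only the training loss, and only its Hessians at approximate local minima that fit the data about as well as $w$.

There is also a bound for the unperturbed model that depends on the training sample alone.

\begin{corollary}\label{cor:emp}
Let $\hat D(t)=\sup_v\log\det\big(I+\frac tn\sum_i|\nabla^2l(v,z_i)|\big)$, and fix $R$. With probability at least $1-\delta$,
\[
\sup_{\|w\|\le R}\big(L(w)-\hL(w)\big)\le\inf_{t>0}\bigg\{\frac{R^2}{t}+2\sqrt{\frac{\hat D(t)}{n}}\bigg\}+3\sqrt{\frac{\log(2/\delta)}{2n}} .
\]
\end{corollary}

\begin{proof}
Condition on the sample, and let $F=\frac1n\sum_i\varepsilon_i(l(\cdot,z_i)-\frac12)$. For all $v$ and $\eta>0$ we have $\E_\varepsilon e^{\eta F(v)}\le e^{\eta^2/(8n)}$ and $\Lambda(-t\nabla^2F(v))\le\hat D(t)$. Apply Theorem~\ref{thm:laplace}(i) to $U(x)=-\eta F(\sqrt{t/\eta}\,x)$, and then Jensen's inequality:
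\[
\E_\varepsilon\sup_{\|w\|\le R}F(w)\le\frac{R^2}{2t}+\frac{2\hat D(t)}{\eta}+\frac{\eta}{8n}.
\]
Optimize over $\eta$ and $t$, and use \eqref{eq:rad}.
\end{proof}

\section{Bounded Neighborhoods}\label{sec:local}

To distinguish between different solutions, the Hessian should be needed only near $w$. Following \citet{Wang}, we use boxes
\[
Neigh_\kappa(w)=\{v:\ |v_i-w_i|\le\kappa_i\ \ \forall i\}.
\]
Their choice is $\kappa_i=\gamma|w_i|+\epsilon$. In this section $\eta\ge1$ and $b=2\log(2m(\eta+2))$. Adding a barrier to $U$ localizes the Laplace inequality.

\begin{lemma}\label{lem:local}
Let $U\in C^2(\R^m)$ satisfy $\sup U-\inf U\le2\eta$. Suppose that $\Lambda(\nabla^2U)\le D$ on the cube $E=\{x:\|x-w\|_\infty\le b\}$. If $A=\|w\|^2+4D+28\log(\eta+2)$ is at most $\eta$, then
\[
-\log\int_Ee^{-U}d\pi\le U(w)+A .
\]
\end{lemma}

Fix minimal widths $\epsilon_1,\dots,\epsilon_m>0$ before seeing the data. For $\kappa_i\ge\epsilon_i$, $K=\diag(\kappa)$ and a $C^2$ function $F$, define the generalization metric
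\begin{align*}
\Psi_\kappa(F,w)={}&4\sup_{v\in Neigh_\kappa(w)}\Lambda\Big(\frac{\eta}{b^2}K\nabla^2F(v)K\Big)+4b^2\sum_i\frac{w_i^2}{\kappa_i^2}\\
&+\sum_{i:\,\kappa_i\ge2\epsilon_i}\log\Big(4m\log_2^2\frac{\kappa_i}{\epsilon_i}\Big)+28\log(\eta+2).
\end{align*}

\begin{theorem}\label{thm:local}
Fix $1\le\eta\le n$. With probability at least $1-\delta$, for all $w$ and all $\kappa$ with $\kappa_i\ge\epsilon_i$,
\[
\beta L(w)\le\hL(w)+\frac{\Psi_\kappa(\hL-\beta L,w)+\log\frac2\delta}{\eta}.
\]
Moreover, there is a random perturbation $u$, whose law depends only on $\hL$, $w$ and $\kappa$, such that $w+u\in Neigh_\kappa(w)$ and
\[
\beta\,\E_uL(w+u)\le\hL(w)+\frac{\Psi_\kappa(\hL,w)+\log\frac2\delta}{\eta}.
\]
\end{theorem}

The proofs are in Appendix~\ref{app:local}. The second inequality is the counterpart of the theorem of \citet{Wang}, without local convexity, the constant $\rho$, or the term $m/2$. For their box, the scale term is at most $4b^2\sum_i\min(\gamma^{-2},w_i^2/\epsilon^2)$. A parameter that stays near the origin and has little curvature therefore costs almost nothing, whereas a parameter that moves far must still be paid for. If $\hL$ is convex on the box, Hadamard's inequality bounds the log-determinant in $\Psi_\kappa(\hL,w)$ by $\sum_i\log(1+\eta\kappa_i^2\partial_i^2\hL(v)/b^2)$. This gives a rigorous analogue of their diagonal metric pacGen.

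\section{On Re-parameterization}\label{sec:reparam}

\citet{Dinh} show that rescaling the layers of a homogeneous network can change the Hessian spectrum at will. Let $\Gamma$ multiply the weights of layer $k$ by $\alpha_k>0$, and suppose that $l(\Gamma w,z)=l(w,z)$. Then $\Gamma\nabla^2F(\Gamma v)\Gamma=\nabla^2F(v)$ for both functions $F$ in Theorem~\ref{thm:local}. Hence $\Psi$ is unchanged when $w$, $\kappa$ and $\epsilon$ are all multiplied by $\Gamma$.

The widths $\epsilon_i$ must be fixed in advance. We can, however, take a union bound over all rescalings $\alpha_k=2^{j_k}$ with $j_k\in\mathbb Z$, using the weights $\prod_k(3+|j_k|)^{-2}$. This adds $2\sum_k\log(3+|j_k|)$ to $\Psi$, which is doubly logarithmic in the scaling factors. Rounding general $\alpha_k$ down to powers of two multiplies the scale term by at most $4$ and increases no other term.

\section{Optimality of the Log-Determinant}\label{sec:opt}

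Let $\lambda_1\ge\dots\ge\lambda_m\ge0$ with $\lambda_1>0$, and call $D_\lambda(t)=\sum_j\log(1+t\lambda_j)$ its \emph{profile}.

\begin{definition}
A symmetric matrix $H$ is \emph{dominated} by $\lambda$ if $\Lambda(\pm tH)\le D_\lambda(t)$ for all $t>0$. It is \emph{strictly dominated} if, for each $j$, the $j$-th largest eigenvalues of $H$ and of $-H$ are at most $\lambda_j$.

A learning problem belongs to $\mathcal P(\lambda)$ if $\nabla^2L$ is dominated at every point and, with probability at least $0.99$, $\nabla^2\hL$ is dominated at every point. The subclass $\mathcal P^\ast(\lambda)$ is defined by strict domination.
\end{definition}

The first condition is analogous to the capacity conditions used for kernel methods \citep{Caponnetto}. Neither condition restricts the eigenvectors. Given $R>0$, let $r_n$ be the unique positive solution of
\[
n\,r^2=\sum_{j=1}^m\log\Big(1+\frac{R^2\lambda_j}{r}\Big).
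\]

\begin{theorem}\label{thm:minimax}
Suppose that $n^{-1/2}\le r_n\le1$.
\begin{enumerate}
\item[(i)] For every problem in $\mathcal P(\lambda)$, with probability at least $0.95$,
\[
\sup_{\|w\|\le R}|L(w)-\hL(w)|\le\tfrac52r_n .
\]
In particular, every minimizer of $\hL$ on this ball has excess risk at most $5r_n$.
\item[(ii)] For every learning algorithm $\hat w$ there is a problem in $\mathcal P(\lambda)$ on which, with probability at least $1/2$,
\[
L(\hat w)-\min_{\|w\|\le R}L(w)\ge c\,r_n .
\]
Here $c>0$ is an absolute constant.
\item[(iii)] Let $R^2\lambda_1\ge1$. Suppose that $j^a\lambda_j$ is nonincreasing for some $a>1$, or nondecreasing for some $a\in[0,1)$. Then (ii) holds with a problem in $\mathcal P^\ast(\lambda)$, and with $c$ depending only on $a$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. As an example, take $R=1$ and $\lambda_j=j^{-a}$. If $a>1$, then $r_n=O(n^{-a/(2a+1)})$ in every dimension. If $0<a<1$, a small constant accuracy requires order $m^{1-a}$ samples, although only a bounded number of eigenvalues exceed any fixed threshold.

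The second phenomenon is caused by the turning of the eigenvectors. Suppose instead that $F=L-\hL$ satisfies $\pm\nabla^2F\preceq2\diag(\lambda)$ in one fixed basis. Landau's inequality $\|f'\|_\infty^2\le2\|f\|_\infty\|f''\|_\infty$ shows that setting all coordinates after the $k$-th to zero changes $F$ on the ball by at most $2R\sqrt{\lambda_{k+1}}$. The sample complexity is then bounded independently of $m$. Thus the bulk of the spectrum can be ignored in a fixed basis, but it cannot be ignored for general nonlinear models.

\section{A Perturb-and-Repair Algorithm}\label{sec:algo}

Lemma~\ref{lem:repair} describes an explicit randomized predictor. Given trained weights $w$, parameters $t$ and $\eta$, and a $C^2$ training objective $\tilde L\ge\hL$:
\begin{enumerate}
\item Draw $\xi$, and then $y\sim N(w,\xi\frac t\eta I)$.
\item Return a global minimizer of $\tilde L(v)+\frac1{2t}\|v-y\|^2$.
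\end{enumerate}
Put $\sigma=\sqrt{t/\eta}$, and apply Lemma~\ref{lem:repair} to $U(x)=\eta\tilde L(\sigma x)$ at $\bar w=w/\sigma$, with $c=\infty$. By Lemma~\ref{lem:pb} and the joint convexity of $\KL$, with probability at least $1-\delta$ over the sample, the output satisfies
\[
\beta\,\E L\le\big(\E\,\mathcal C(\xi)+\log\tfrac1\delta\big)/\eta .
\]
The algorithm never estimates the Hessian, since the second step adapts the noise to it. We make no claim about the computational cost of that step.

For a smooth network with the squared loss, the guarantee can be expressed through the tangent kernel. Write $U=\frac12\|g\|^2$, where $g:\R^m\to\R^n$ is the vector of rescaled residuals. Let $G$ be its Jacobian, let $\Theta=GG^T$, and define $q\in\R^n$ by $q_i=\tr\big((I+G^TG)^{-1}\nabla^2g_i\big)$.

\begin{corollary}\label{cor:ntk}
Let $\mathcal G=\log\det(I+\Theta)+2q^T(I+\Theta)^{-1}q$, and let $\zeta$ be exponential with mean $2$. For every $C^2$ map $g$,
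\[
\E\,\mathcal C(\xi)\le2U(\bar w)+\tfrac12\|\bar w\|^2+4\,\E\,\mathcal G(X_\zeta).
\]
\end{corollary}

The proof is in Appendix~\ref{app:nets}. For a linear model $q=0$, and we recover the Gaussian process bound up to constants. For a nonlinear model the kernel may change arbitrarily with the weights, and only one new term appears. If $G$ has rank $n$ and $\eta\to\infty$ with $\sigma$ fixed, then $q^T(I+\Theta)^{-1}q$ tends to the squared mean curvature of the level set of $g$.

\section{Conclusion}

We proved that the log-determinant of the Hessian bounds the free energy of every smooth function that is bounded below, in every dimension. As a consequence, the Hessian spectrum and the scale of the parameters control the generalization of unperturbed nonconvex models, at the optimal rate for every profile.

Some questions remain. Our losses are $C^2$, so ReLU networks are not covered directly. For strict domination, the lower bound leaves out irregular spectra and the borderline case $\lambda_j=1/j$. Finally, we do not know whether a single Gaussian prior suffices, or whether very large eigenvalues can be charged with the coefficient $\frac12$ of the Laplace approximation.

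\appendix

\section{Proof of Lemma~\ref{lem:repair}}\label{app:repair}

We use two classical facts \citep[Chapters~3 and~6]{EG}.
\begin{itemize}
\item A $C^1$ map $S:\R^m\to\R^m$ has a null set of critical values. If $S$ is injective on a Borel set $E$, then $\int_{S(E)}p=\int_E(p\circ S)\,|\det\nabla S|$ for every Borel function $p\ge0$.
\item A finite convex function has a second-order expansion almost everywhere. Its distributional Laplacian is a nonnegative measure, and the absolutely continuous part of this measure is the pointwise Laplacian.
\end{itemize}

\paragraph{Step 1: the envelope.} Let $M(y)=\min_x\{V(x)+\frac12\|x-y\|^2\}$. The minimum is attained, and
\[
\inf U\le M(y)\le\min\Big(c,\ U(w)+\tfrac12\|y-w\|^2\Big).
\]
The function $\frac12\|y\|^2-M(y)$ is a supremum of affine functions, hence convex. From now on we consider only points $y$ where $M$ is differentiable. They form a Borel set of full measure.

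If $x$ is a minimizer at $y$, then $V(x)+\frac12\|x-\cdot\|^2$ touches $M$ from above at $y$. So the minimizer is unique and equals $T(y)=y-\nabla M(y)$. Moreover,
\begin{equation}\label{eq:value}
M(y)=V(T(y))+\tfrac12\|\nabla M(y)\|^2 .
\end{equation}
In particular, $\nabla M$ grows at most linearly.

Let $\Omega=\{M<c\}$ and $S(x)=x+\nabla U(x)$. If $y\in\Omega$, then $x=T(y)$ has $U(x)<c$ and minimizes $U+\frac12\|\cdot-y\|^2$. Therefore
\[
S(x)=y,\qquad I+\nabla^2U(x)\succeq0,\qquad U(x)+\tfrac12\|\nabla U(x)\|^2=M(y)<c .
\]
For almost every such $y$ the matrix is nonsingular, because otherwise $y$ is a critical value of $S$. If $y\notin\Omega$, then $V(y)\ge M(y)=c$, so $T(y)=y$ and $U(y)\ge c$. This proves \eqref{eq:contact}.

Define $J(y)=\det(I+\nabla^2U(T(y)))$ on $\Omega$, and $J(y)=1$ elsewhere. Then $d(s)=\E\log J(Y_s)$.

\paragraph{Step 2: the Laplacian.} We claim that the pointwise Laplacian satisfies
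\begin{equation}\label{eq:lap}
\Delta M\le\log J\quad\text{almost everywhere.}
\end{equation}
Outside $\Omega$ the function $M$ attains its maximum, so $\Delta M\le0$ there. For $y\in\Omega$ with $J(y)>0$, let $x=T(y)$, $H=\nabla^2U(x)$ and $W=(I+H)^{-1}$. For every vector $u$,
\[
M(y+u)\le U(x+Wu)+\tfrac12\|x+Wu-y-u\|^2,
\]
with equality at $u=0$. The Hessian of the right side at $u=0$ is $WHW+(I-W)^2=I-W$. Hence $\Delta M(y)\le\tr(I-W)\le-\log\det W=\log J(y)$.

\paragraph{Step 3: the growth of the envelope.} Let $Z_s=Y_s-w$ and $\varphi(s)=\E M(Y_s)$, with $\varphi(0)=M(w)\le U(w)$. By dominated convergence, $\varphi$ is continuous on $[0,\infty)$, and for $s>0$,
\begin{equation}\label{eq:deriv}
2\varphi'(s)=\frac1s\,\E\langle Z_s,\nabla M(Y_s)\rangle .
\end{equation}
The growth bounds of Step 1 give $|\varphi(s)|\le C(1+s)$ and $|\varphi'(s)|\le C(1+s^{-1/2})$ for some finite $C$.

Let $p_s$ be the density of $Y_s$, and let $\nu\ge0$ be the distributional Laplacian of $\frac12\|y\|^2-M$. Integrate by parts against $p_s$ times smooth cutoffs increasing to $1$. In the limit,
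\[
m-2\varphi'(s)=m+\int\langle\nabla p_s,\nabla M\rangle=\int p_s\,d\nu\ge\int p_s\,(m-\Delta M).
\]
So $\Delta M(Y_s)$ is integrable. By \eqref{eq:lap}, $d(s)\in(-\infty,\infty]$ is well defined and
\begin{equation}\label{eq:growth}
2\varphi'(s)\le d(s).
\end{equation}

\paragraph{Step 4: the divergence.} The map $S$ inverts $T$ on $\Omega$, and $T$ is the identity outside $\Omega$. The images of these two parts are disjoint, since they lie in $\{U<c\}$ and $\{U\ge c\}$ respectively. The first image is the Borel set $\{x:S(x)\in\Omega,\ T(S(x))=x\}$, on which $S$ is injective. By the change of variables formula, $X_s$ has a density, whose value at $X_s$ is $p_s(Y_s)J(Y_s)$.

Since $X_s=Z_s+w-\nabla M(Y_s)$ and $\E Z_s=0$, equation \eqref{eq:deriv} gives
\begin{align*}
\KL\big(X_s\,\|\,N(0,sI)\big)&=d(s)+\frac{\E\|X_s\|^2-\E\|Z_s\|^2}{2s}\\
&=d(s)+\frac{\E\|w-\nabla M(Y_s)\|^2}{2s}-2\varphi'(s).
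\end{align*}
For $s\ge2$ the middle term is at most $\frac12\|w\|^2+\frac12\E\|\nabla M(Y_s)\|^2$. Together with \eqref{eq:value}, this yields
\begin{equation}\label{eq:cost}
\mathcal C(s)\le\tfrac12\|w\|^2+d(s)+\varphi(s)-2\varphi'(s),\qquad s\ge2 .
\end{equation}

\paragraph{Step 5: averaging over the variance.} The density of $\xi$ is $\omega$ restricted to $[2,\infty)$. Therefore
\[
\E\big[\varphi(\xi)-2\varphi'(\xi)\big]=\Big[-e^{-(s-2)/2}\varphi(s)\Big]_2^\infty=\varphi(2)\le U(w)+\frac12\int_0^2d(s)\,ds,
\]
where the last step is \eqref{eq:growth}. Averaging \eqref{eq:cost} over $s=\xi$ proves \eqref{eq:repair}. \qed

\section{Proofs of Lemma~\ref{lem:local} and Theorem~\ref{thm:local}}\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\theta(u)=\frac12(u+\sqrt{1+u^2})$. Then $\theta(u)\ge\max(u,0)$, and
\[
\theta'=\frac{\theta}{\sqrt{1+u^2}}\in(0,1),\qquad \theta''=\frac{1}{2(1+u^2)^{3/2}},\qquad \theta\ge\frac1{4\sqrt{1+u^2}} .
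\]
It follows that $\theta''\le8\sqrt{1+u^2}\,(\theta')^2$. Define
\[
B(x)=\frac1m\sum_i\Big(\cosh\frac{x_i-w_i}{2}-1\Big),\qquad \tilde U=\theta(U-U(w))+B .
\]
The barrier $B$ is convex and nonnegative, with $\|\nabla B\|\le(B+1)/2$ and $\tr\nabla^2B=(B+1)/4$. Also $\tilde U(w)=\frac12$. If $\tilde U(x)<A$, then $B(x)<\eta$, so $|x_i-w_i|\le2\log(2(1+m\eta))\le b$ for all $i$. Thus $\{\tilde U<A\}\subset E$.

Consider a point with $\tilde U+\frac12\|\nabla\tilde U\|^2<A$. There,
\[
\|\theta'\nabla U\|\le\|\nabla\tilde U\|+\|\nabla B\|\le\sqrt{2\eta}+\tfrac12(\eta+1)\le\eta+2 .
\]
Since $|U-U(w)|\le2\eta$ and $\eta\ge1$, we get
\[
1+\theta''\|\nabla U\|^2\le1+8(1+2\eta)(\eta+2)^2\le(\eta+2)^6 .
\]
Now $\nabla^2\tilde U=\theta'\nabla^2U+\theta''\nabla U\nabla U^T+\nabla^2B$, so subadditivity gives
\[
\Lambda(\nabla^2\tilde U)\le D':=D+6\log(\eta+2)+\tfrac14(A+1).
\]
By the definition of $A$,
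\[
\tfrac12+\tfrac12\|w\|^2+2D'+\log2=A-2\log(\eta+2)+1+\log2\le A .
\]
Theorem~\ref{thm:laplace}(ii) with $c=A$ gives $\int_{\{\tilde U<A\}}e^{-\tilde U}d\pi\ge e^{-A}$. The lemma follows because $\tilde U\ge U-U(w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
For $k\in\{0,1,2,\dots\}^m$, let $\Sigma_k=\diag(\epsilon_i2^{k_i}/b)$, and let $P_k$ be the image of $\pi$ under $\Sigma_k$. Give $k$ the weight $\prod_ip(k_i)$, where
\[
p(0)=1-\frac1{2m},\qquad p(j)=\frac1{2m\,j(j+1)}\quad(j\ge1).
\]
These weights sum to one. With probability at least $1-\delta$, the event \eqref{eq:event} holds for every $P_k$, with $\delta$ replaced by $\delta_k=\delta\prod_ip(k_i)$.

Given $\kappa$, take $k_i=\lfloor\log_2(\kappa_i/\epsilon_i)\rfloor$. Since $p(0)^m\ge\frac12$,
\[
\log\frac1{\delta_k}\le\log\frac2\delta+\sum_{i:\,\kappa_i\ge2\epsilon_i}\log\Big(4m\log_2^2\frac{\kappa_i}{\epsilon_i}\Big).
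\]
We have $\Sigma_k=CK/b$, where $C$ is diagonal with entries in $(\frac12,1]$. Let $F$ be $\hL-\beta L$ or $\hL$. We apply Lemma~\ref{lem:local} to $U(x)=\eta F(\Sigma_kx)$ at the point $\Sigma_k^{-1}w$, whose squared norm is at most $4b^2\sum_iw_i^2/\kappa_i^2$. The cube $E$ is mapped by $\Sigma_k$ into $Neigh_\kappa(w)$. For symmetric $H$,
\[
\Lambda(CHC)\le\log\det\big(I+H_+^{1/2}C^2H_+^{1/2}\big)\le\Lambda(H).
\]
Hence, with $D=\sup_E\Lambda(\nabla^2U)$, the constant $A$ of the lemma satisfies $A+\log\frac1{\delta_k}\le\Psi_\kappa(F,w)+\log\frac2\delta$.

If $A>\eta$, the claimed inequality is trivial, with $u=0$ in the second case. Otherwise,
\[
-\log\int_{Neigh_\kappa(w)}e^{-\eta F}dP_k\le\eta F(w)+A .
\]
For $F=\hL-\beta L$, the left side is at least $\log\delta_k$, which proves the first inequality. For $F=\hL$, let $w+u$ follow the Gibbs distribution on the box, and use \eqref{eq:gibbs} and Lemma~\ref{lem:pb}.
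\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

Rescaling the weights, we may assume $R=1$. Write $r=r_n$, $\mu_j=\lambda_j/r$, and
\[
D=nr^2=\sum_j\log(1+\mu_j)\ge1 .
\]

\paragraph{The upper bound.} Let $t=1/r$, $\eta=8nr$ and $\sigma=\sqrt{t/\eta}$. For each of the two functions $F=\pm(L-\hL)$, Hoeffding's lemma and Markov's inequality give
\[
\int e^{\eta F(\sigma x)}d\pi(x)\le50\,e^{\eta^2/(8n)}
\]
with probability at least $0.98$. With probability at least $0.99$, subadditivity gives $\Lambda(\pm t\nabla^2F)\le2D$ everywhere. On these three events, Theorem~\ref{thm:laplace}(i) shows that for $\|w\|\le1$,
\[
F(w)\le\frac1{2t}+\frac{4D+\log50}{\eta}+\frac\eta{8n}\le\frac r2+r+r .
\]

\paragraph{A reduction for the lower bounds.} We attach an independent random bit to each of many separated directions, as in \citet{Feldman}. Suppose that we have $c_0\in(0,1]$ and $C^2$ functions $\phi_1,\dots,\phi_N\ge0$ such that:
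\begin{enumerate}
\item[(a)] $N\ge16$ and $\log N\ge c_0D$;
\item[(b)] $\sum_v\phi_v\le1$, and each $\phi_v$ is at least $2/3$ somewhere in the unit ball;
\item[(c)] if all $|a_v|\le c_0r$, the Hessian of $\sum_va_v\phi_v$ is dominated, or strictly dominated, everywhere.
\end{enumerate}
We show that the lower bound then holds in the corresponding class, with $c$ depending only on $c_0$.

After discarding some functions we may assume $\log N\le3D$. Let $\vartheta=\frac12\sqrt{\log N/n}$, so that $\frac12\sqrt{c_0}\,r\le\vartheta\le\frac{\sqrt3}2r<1$. In the problem indexed by $v^\ast$, a sample $z\in\{\pm1\}^N$ has independent coordinates. All have mean zero except that $\E z_{v^\ast}=\vartheta$. The loss is
\[
l(w,z)=\frac12-\frac{c_0}{6}\sum_vz_v\phi_v(w)\in[0,1].
\]
By Hoeffding's inequality, with probability at least $0.99$ all the empirical means of the $z_v$ have absolute value at most $\vartheta+\sqrt{2\log(200N)/n}\le5r$. By (c), the problem belongs to the class.

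The law of the $n$ samples has divergence at most $n\vartheta^2=\frac14\log N$ from the uniform law. By Fano's inequality, no procedure identifies a uniformly random $v^\ast$ with probability greater than $\frac14+\log2/\log N\le\frac12$. At most one index has $\phi_v(\hat w)>\frac12$. So for some $v^\ast$, we have $\phi_{v^\ast}(\hat w)\le\frac12$ with probability at least $\frac12$. By (b), the excess risk is then at least $c_0\vartheta/36$.

\paragraph{Disjoint bumps.} Let $\mu'_1,\dots,\mu'_k\ge1$ with $1\le k\le m$, and define $A:\R^m\to\R^k$ by $(Ax)_j=32\sqrt{\mu'_j}\,x_j$. Take a maximal set of points $v$ in the unit ball whose images under $A$ are $2$-separated. Comparing volumes, its size satisfies
\begin{equation}\label{eq:pack}
\log N\ge k\log16+\frac12\sum_{j\le k}\log\mu'_j .
\end{equation}
The functions $\phi_v(x)=(1-\|A(x-v)\|^2)_+^3$ are $C^2$, and at most one is nonzero at any point. They satisfy (b), and $\pm\nabla^2\phi_v\preceq6A^TA$. For $|a_v|\le c_0r$ we obtain
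\begin{equation}\label{eq:bump}
\pm\nabla^2\sum_va_v\phi_v\preceq6144\,c_0\diag(r\mu'_1,\dots,r\mu'_k,0,\dots,0).
\end{equation}

\paragraph{Proof of (ii).} Let $\tau=\sum_{\mu_j<1}\mu_j$. Form $\mu'$ from all the $\mu_j\ge1$ and $\lfloor\tau\rfloor$ additional ones. Then $k\le m$, and $k\ge1$ because $D\ge1$. By concavity, $\sum_{\mu_j<1}\log(1+s\mu_j)\ge\tau\log(1+s)$ for all $s>0$. So the profile of $r\mu'$ lies below that of $\lambda$, and \eqref{eq:bump} gives (c) with $c_0=1/6144$. Also $D\le\sum_j\log\mu'_j+2k$, so \eqref{eq:pack} gives (a).

\paragraph{Proof of (iii) for $a>1$.} We have $\mu_1\ge1$. Let $\mu'$ consist of the $k$ values $\mu_j\ge1$. Then \eqref{eq:bump} gives strict domination. The remaining values satisfy
\[
\sum_{j>k}\mu_j\le\sum_{j>k}\Big(\frac{k+1}{j}\Big)^a\le1+\frac{k+1}{a-1}.
\]
Hence \eqref{eq:pack} gives (a), with $c_0$ depending only on $a$.

\paragraph{Proof of (iii) for $a<1$.} If $\mu_m\ge1/16$, use the bumps with $k=m$ and $\mu'=16\mu$. Assume now that $\mu_m<1/16$. The hypotheses give $j^{-a}\le\mu_j\le\mu_m(m/j)^a$. Therefore $m>16$ and $D\le m\mu_m/(1-a)$. Put $R_0^2=1/\mu_m$ and $k=\lceil8R_0^2\rceil$.

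We use the restricted isometry property of random sign matrices \citep[Theorem~9.2]{FR}. It provides an absolute constant $C_0\ge1$ with the following property. If $N\ge\max(k,16)$ and $m\ge C_0k\log N$, there are $N$ unit vectors in $\R^m$ such that the Gram matrix of any $k$ or fewer is within $\frac12$ of the identity in operator norm.

Take $N=\max(16,\lfloor e^{m/(C_0k)}\rfloor)$. If $N\le m$, use orthonormal vectors. Otherwise the statement above applies. In both cases $\log N\ge m/(2C_0k)\ge(1-a)D/(18C_0)$, which gives (a).

Fix an integer $q\ge\max(3,2/(1-a))$. Let $\chi(x)=\chi_0(\|x\|^2/R_0^2)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For each of our vectors $v$, define
\[
s_v=(2\langle v,x\rangle-1)_+,\qquad Z=\frac12+\sum_us_u^q,\qquad p_v=\frac{s_v^q}{Z},\qquad\phi_v=\chi\,p_v .
\]
These functions $\phi_v$ are $C^2$. Distinct vectors have inner product at most $\frac12$, so $\phi_v(v)=\frac23$ and (b) holds.

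It remains to check (c) for $\|x\|\le R_0$. Fewer than $k$ vectors have $s_v>0$, since $k$ such vectors would give $k/4<\sum_v\langle v,x\rangle^2\le2R_0^2$. So the matrix formed by these active vectors has squared operator norm at most $2$. The inactive vectors do not contribute to the first two derivatives.

Let $g=\sum_va_vp_v$ with $|a_v|\le1$, and let $e_v=qs_v^{q-1}/Z$. In the active variables,
\begin{align*}
\frac{\partial g}{\partial s_v}&=(a_v-g)e_v,\\
\frac{\partial^2g}{\partial s_u\partial s_v}&=\mathbf 1_{u=v}(a_v-g)\frac{q(q-1)s_v^{q-2}}{Z}-(a_u+a_v-2g)e_ue_v .
\end{align*}
Since $Z\ge\frac12$, we have $e_v\le2q\sqrt{p_v}$ and $s_v^{q-2}/Z\le2p_v^{1-2/q}\le2p_v^a$. Thus $\|e\|\le2q$. The $j$-th largest $p_v$ is at most $1/j$, so the $j$-th singular value of the diagonal part is at most $4q^2j^{-a}$. The other part has rank at most two.

Return to the variable $x$, and use
\[
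\nabla^2(\chi g)=\chi\nabla^2g+\nabla\chi\nabla g^T+\nabla g\nabla\chi^T+g\Big(\frac{2\chi_0'}{R_0^2}I+\frac{4\chi_0''}{R_0^4}xx^T\Big).
\]
Write $C_a$ for constants depending only on $a$. This matrix is the sum of a matrix with singular values at most $C_aj^{-a}$, a matrix of rank at most $5$ and norm at most $C_a$, and a multiple of the identity of norm at most $C_a\mu_m$. By Weyl's inequalities, its $j$-th singular value is at most $C_a(j^{-a}+\mu_m)\le2C_a\mu_j$. This proves (c) with strict domination for a sufficiently small $c_0=c_0(a)$. \qed

\section{Proofs for the Neural Network Examples}\label{app:nets}

\begin{proof}[Proof of \eqref{eq:toy1} and \eqref{eq:toy2}]
Write $f(x)=x^TSx/(2\sqrt h)$, where $S$ swaps $a$ and $b$. Let $Q$ be Gaussian with covariance $\Sigma$. Since $s\ge2$, each eigenvalue of $\Sigma$ below $1$ contributes at least $\frac12(\log2-\frac12)>\frac1{11}$ to $\KL(Q\|N(0,sI))$. If the divergence is at most $h/22$, then $\Sigma\succeq\Pi$ for an orthogonal projection $\Pi$ of corank at most $h/2$. In that case
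\[
\mathrm{Var}_Q(f)\ge\frac{\tr(S\Sigma S\Sigma)}{2h}\ge\frac{\tr(S\Pi S\Pi)}{2h}\ge\frac12,
\]
so $\E_QU\ge\eta/4$. This proves \eqref{eq:toy1}.

Next, $\nabla^2U=\eta\nabla f\nabla f^T+\nu S$ with $\nu=\eta f/\sqrt h$. Each of the two eigenspaces of $S$ contains a nonzero vector orthogonal to $\nabla f$. So $I+\nabla^2U\succ0$ implies $|\nu|<1$, and then
\[
\det(I+\nabla^2U)\le(1-\nu^2)^h\Big(1+\frac{\eta\|\nabla f\|^2}{1-|\nu|}\Big)\le1+\frac{2\eta\|x\|^2}{h}.
\]
Apply Lemma~\ref{lem:repair} with $w=0$ and $c=\infty$. Comparing $X_s$ with the origin gives $\|X_s-Y_s\|\le\|Y_s\|$. Hence $\E\|X_s\|^2\le8hs$ and $d(s)\le\log(1+16\eta s)$. The probability density $\omega/2$ has mean $5/2$, so Jensen's inequality gives \eqref{eq:toy2}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ntk}]
We have $\nabla^2U=G^TG+\sum_ig_i\nabla^2g_i$. At the point $X_s$,
\[
M(Y_s)=U+\tfrac12\|\nabla U\|^2=\tfrac12g^T(I+\Theta)g .
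\]
Use the concavity of $\log\det$ at $I+G^TG$, and then $\langle g,q\rangle\le\frac18g^T(I+\Theta)g+2q^T(I+\Theta)^{-1}q$. This gives
\[
\log\det(I+\nabla^2U)\le\log\det(I+\Theta)+\langle g,q\rangle\le\mathcal G+\tfrac14M(Y_s).
\]
Let $\psi(s)=\E\,\mathcal G(X_s)\ge0$, so that $d\le\psi+\varphi/4$. We may assume that $\bar\psi=\E\psi(\zeta)$ is finite. By \eqref{eq:growth} and Gr\"onwall's inequality,
\[
0\le\varphi(s)\le e^{s/8}U(\bar w)+\frac12\int_0^se^{(s-u)/8}\psi(u)\,du .
\]
Since $\omega(s)\le\frac e2e^{-s/2}$, we get $\int\omega\psi\le e\bar\psi$ and $\int\omega\varphi\le\frac{4e}3(U(\bar w)+\bar\psi)$. Therefore $\int\omega d\le U(\bar w)+4\bar\psi$, and \eqref{eq:repair} completes the proof.
\end{proof}

\end{document}
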